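\documentclass[12pt, reqno]{amsart}

\usepackage{amsmath, amssymb, amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.2in]{geometry}
\usepackage[colorlinks=true, citecolor=blue, linkcolor=blue]{hyperref}

\renewcommand{\phi}{\varphi}
\renewcommand{\epsilon}{\varepsilon}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\iI}{\mathcal I}
\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title[Short Proofs for Negative Discounting]
{Short Proofs for Negative Discount Dynamic Programming with Convex Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
    Kikuchi, Nishimura, Stachurski and Zhang obtain equilibria of production
    chains from a dynamic program whose discount factor exceeds one. We
    reprove their main result, for smooth strictly convex losses with positive
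    slope at zero, using only one-variable calculus. A single tangent
    inequality gives optimality, the shape of the value function, and
    convergence of value iteration in an exactly determined number of steps.
    We also give a direct proof of their general fixed point theorem for
    monotone concave Bellman operators, under its original assumptions.

    \medskip
    \noindent
    \textbf{JEL Classification:} C61, D21, D90
\end{abstract}

\maketitle

\section{Introduction}

When a good passes through a chain of firms, transaction costs compound, so
that work done further upstream weighs more heavily on the final price. Firms
balance this effect against the rising marginal cost of working in-house. The
trade-off goes back to \citet{coase} and has been modeled by \citet{kns},
\citet{fh} and \citet{yz}.

\citet{knsz}, henceforth KNSZ, treat position in the chain as time. The
equilibrium price then solves a Bellman equation with discount factor greater
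than one, and the usual contraction argument is unavailable. Their central
result overcomes this obstacle and comes in two forms. The concrete form (their
Propositions~2.1 and~2.2) gives existence, uniqueness, stability, shape and
optimality for the negative discount program. The abstract form (their
Theorem~A.1) is a fixed point theorem for monotone concave Bellman operators.
KNSZ derive the abstract form from a theorem of \citet{du}. To reach the
concrete form they add the envelope theorem of \citet{bs}, two optimality
results of \citet{bertsekas} and several lemmas on corner solutions. Finite
convergence takes a further argument, based on \citet{ms}.

This paper proves both forms in full without those results. Our first
contribution concerns the concrete form, in which the loss is smooth and
strictly convex with positive slope at zero. We attach a shadow price to tasks
and write down the tangent inequality that it implies. Applied to plans that
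complete the same amount of work, the inequality gives optimality. Applied to
plans that complete different amounts, it identifies the derivative of the
value function. Applied to unfinished plans, it shows that value iteration
terminates. No fixed point theorem is involved.

Our second contribution concerns the abstract form. If $T$ is monotone and
concave, then so is $T^n$. We apply $T^n$ to the two boundary conditions
assumed by KNSZ and subtract. This shows that the gap between the upper and
lower iterates shrinks by a fixed factor at every step, and the theorem
follows.

The ingredients have a history. Solving a separable allocation problem with one
multiplier is classical \citep{everett, patriksson}, and the first-order
conditions for production chains are familiar from \citet{kns} and \citet{fh}.
The argument closest to our first proof is KNSZ's own treatment of losses with
\emph{zero} slope at the origin (their Proposition~2.3), where they construct
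an Euler path and verify it by convexity. We allow for corners in that
construction and show that it also settles every claim about the Bellman
equation. For production chains, those claims were first studied by
\citet{kns}, whose fixed point argument \citet{yz} simplified by means of Du's
theorem.

Our second proof is closest to the usual proof of Du's theorem (see
\citealp[Theorem~2.1.2]{zhang}, and \citealp{hj} for an earlier argument of the
same type). That proof shifts the order interval to the origin, bounds the
lower iterate by a multiple of the upper one, solves a recursion for the
multiples and converts the result into a bound on the gap. We keep its two
sequences of iterates and obtain the gap bound directly. The usual proof is
not long, so the saving here is smaller than in the concrete
case.\footnote{Concavity of $T^n$ is a standard fact, and only its use is at
issue here. \citet{mm} give other uniqueness results for monotone concave maps,
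which \citet{ps} apply to dynamic programs. \citet{psy} obtain optimality when
all policy operators are globally stable. That condition fails in
Section~\ref{s:model}, where doing nothing has policy operator
$w \mapsto \beta w$ with $\beta > 1$.}

Section~\ref{s:model} states the results on negative discounting.
Sections~\ref{s:chains} and~\ref{s:networks} recover the equilibrium results of
KNSZ for chains and networks, and Section~\ref{s:end} closes the discussion. The
appendix contains the general theory and all proofs.

\section{The Negative Discount Program}\label{s:model}

Fix $\hat x > 0$ and let $X := [0, \hat x]$. A \emph{plan} for $x \in X$ is a
nonnegative sequence $\{a_t\}_{t \geq 0}$ with sum $x$. Given a loss function
$\ell \colon X \to \RR$, the value function is
\begin{equation}\label{eq:W}
    W(x) := \inf \left\{ \sum_{t=0}^\infty \beta^t \ell(a_t)
        \; : \; \{a_t\} \text{ is a plan for } x \right\}.
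\end{equation}
A plan is \emph{optimal} if it attains the infimum. We take $\ell$ to be
continuously differentiable and, unless stated otherwise, assume that
\begin{equation}\label{eq:as}
    \beta > 1, \quad \ell(0) = 0, \quad
    \ell' \text{ is strictly increasing}, \quad \ell'(0) > 0.
\end{equation}
This covers the setting of KNSZ, where $\ell' > 0$ and $\ell'' > 0$. We write
$m := \ell'(0)$ and $M := \ell'(\hat x)$. Derivatives at endpoints are
one-sided.

\subsection{The Bellman Equation and Equivalence}

Define
\begin{equation*}
    (Tw)(x) := \inf_{0 \leq a \leq x} \{ \ell(a) + \beta w(x-a) \}.
\end{equation*}
Put $\phi(x) := mx$ and $\psi := \ell$, and denote by $\iI$ the set of
continuous functions on $X$ that lie between $\phi$ and $\psi$. The following
theorem contains Propositions~2.1 and~2.2 of KNSZ.

\begin{theorem}\label{t:main}
    Under \eqref{eq:as}, the following statements hold.
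    \begin{enumerate}
        \item $W$ is the unique fixed point of $T$ in $\iI$, and $T^n w = W$
            for every $w \in \iI$ as soon as $\beta^n m \geq M$.
        \item $W$ is continuously differentiable, strictly increasing and
            strictly convex.
        \item For each $x \in X$, the map $a \mapsto \ell(a) + \beta W(x-a)$
            has a unique minimizer $\pi^*(x)$ on $[0,x]$, and
            \begin{equation}\label{eq:EN}\tag{EN}
                W'(x) = \ell'(\pi^*(x)).
            \end{equation}
        \item Each $x \in X$ has exactly one optimal plan. It is generated by
            $x_0 = x$, $a_t = \pi^*(x_t)$ and $x_{t+1} = x_t - a_t$, and it
            obeys
            \begin{equation}\label{eq:EU}\tag{EU}
                \ell'(a_{t+1}) = \max\{ \ell'(a_t)/\beta, \; m \}
                \qquad (t \geq 0).
            \end{equation}
    \end{enumerate}
\end{theorem}

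The proof is in Appendix~\ref{ss:main}, which can be read on its own. The idea
behind part~(1) is as follows. In computing $T^n w$, the agent works for $n$
periods and pays at least $\beta^n m$ for each unit of work left over. Once
this charge reaches the shadow price of tasks, she leaves nothing over, and the
choice of $w$ no longer matters.

\subsection{Further Results}

The same reasoning gives the exact number of iterations. Let $N(x)$ be the
number of positive terms in the optimal plan for $x$, and let $\eta$ be the
largest $a \in X$ with $\ell'(a) \leq \beta m$.

\begin{proposition}\label{p:count}
    Under \eqref{eq:as}, the equality $(T^n w)(x) = W(x)$ holds for all
    $w \in \iI$ if and only if $n \geq N(x)$. Moreover,
    \begin{equation*}
        N(x) = \left\lceil \frac{\ln (W'(x)/m)}{\ln \beta} \right\rceil
        \leq \left\lceil \frac{x}{\eta} \right\rceil.
    \end{equation*}
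\end{proposition}

This sharpens Proposition~A.11 of KNSZ, which requires $n \geq x/\eta$ and
takes $w$ to be increasing and convex.

The method also covers zero slope at the origin, the subject of their
Proposition~2.3.

\begin{proposition}\label{p:zero}
    Let \eqref{eq:as} hold with $\ell'(0) = 0$ in place of $\ell'(0) > 0$. A
    plan for $\hat x$ is optimal if and only if it obeys \eqref{eq:EU}. Such a
    plan exists if and only if
    \begin{equation}\label{eq:sum}
        \sum_{t=0}^\infty (\ell')^{-1}(\beta^{-t} M) < \infty.
    \end{equation}
    In that case it is unique, positive and strictly decreasing, $TW = W$, and
    parts (2)--(4) of Theorem~\ref{t:main} remain valid.
\end{proposition}

Condition \eqref{eq:sum} is implicit in the existence argument of KNSZ. It
holds when $\ell''(0) > 0$ and for the power functions in their examples, since
the terms then decay geometrically. Strict convexity alone does not imply it.
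If $\hat x = 1$ and $\ell(a) = \int_0^a e^{-1/s} \, ds$, then the $t$th term is
$1/(1 + t \ln \beta)$, and no optimal plan exists.

\section{Application: Production Chains}\label{s:chains}

A unit mass of tasks is divided among firms $i = 0, 1, \ldots$, counted from
the downstream end. Firm $i$ carries out $v_i \geq 0$ tasks at cost $c(v_i)$.
The cost function is increasing, strictly convex and continuously
differentiable on $[0,1]$, with $c(0) = 0$. The firm sells at stage $s_i$ and
buys at stage $s_{i+1} = s_i - v_i$, where $s_0 = 1$. Purchases carry a
proportional transaction cost $\tau > 0$.

Following KNSZ, we call a price function $p \colon [0,1] \to \RR_+$ and an
allocation $\{v_i\}$ with sum one an \emph{equilibrium} if $p(0) = 0$ and
\begin{equation}\label{eq:eq}
    p(s) \leq c(s-t) + (1+\tau) p(t) \qquad (0 \leq t \leq s \leq 1),
\end{equation}
with equality at each pair $(s,t) = (s_i, s_{i+1})$. Set $\ell = c$,
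$\beta = 1 + \tau$ and $\hat x = 1$. We then recover their Proposition~3.1.

\begin{proposition}\label{p:chain}
    Suppose that $c'(0) > 0$, or that $c'(0) = 0$ and \eqref{eq:sum} holds.
    Then $W$ and the optimal plan for $1$ form an equilibrium.
\end{proposition}

When $c'(0) > 0$, Proposition~\ref{p:count} says that the worst-case number of
iterations needed to find the final price equals the number of active firms.

\section{Extension: Multiple Suppliers}\label{s:networks}

Now let a firm split its purchases equally among $k$ suppliers at an extra cost
$g(k)$, where $g$ is increasing and $g(1) = 0$. The price equation becomes
\begin{equation}\label{eq:net}
    p(s) = \min_{0 \leq t \leq s, \; k \in \NN}
    \{ c(s-t) + g(k) + (1+\tau) k \, p(t/k) \}.
\end{equation}
Equilibrium again requires that $p(0) = 0$, that no choice of $(s,t,k)$ is
strictly profitable, and that the firms in the network break even. The next
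result is Proposition~5.1 of KNSZ and builds on \citet{yz}.

\begin{proposition}\label{p:net}
    Let $c'(0) > 0$ and let $g$ be unbounded. Then exactly one $p \in \iI$
    solves \eqref{eq:net}. Together with any network in which each firm
    chooses a minimizer, it forms an equilibrium.
\end{proposition}

The choice of $k$ makes this problem nonconvex, so here we use the general
theorem of Appendix~\ref{ss:general}.

\section{Conclusion}\label{s:end}

Both of our main proofs work with the $n$-step Bellman operator. In the convex
negative discount program, that operator describes a finite allocation problem
which one shadow price solves. In the general model, it inherits concavity and
so carries the boundary conditions forward to every date. The exact iteration
count uses convexity of the loss, and we have not sought an analogue for
networks.

\appendix
\section{Appendix}

\subsection{The General Framework}\label{ss:general}

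\subsubsection{Set Up}

We adopt the framework of KNSZ. In this subsection and the next, $X$ is any
compact metric space, and $C(X)$ is the space of continuous real functions on
$X$, with the supremum norm and the pointwise order. Feasible actions are
given by a continuous correspondence $G$ from $X$ to a metric space, with
nonempty compact values and graph $F_G$. Given
$L \colon F_G \times \RR^X \to \RR$, put
\begin{equation*}
    (Tw)(x) := \inf_{a \in G(x)} L(x,a,w).
\end{equation*}
Their assumptions are the following.
\begin{itemize}
    \item[$A_1$.] $L(\cdot, \cdot, w)$ is continuous on $F_G$ for each
        $w \in C(X)$.
    \item[$A_2$.] $L(x, a, \cdot)$ is monotone (order preserving) on $C(X)$
        for each $(x,a) \in F_G$.
    \item[$A_3$.] $L(x, a, \cdot)$ is concave on $C(X)$ for each
        $(x,a) \in F_G$.
    \item[$A_4$.] $T\psi \leq \psi$ for some $\psi \in C(X)$.
    \item[$A_5$.] $T\phi \geq (1-\epsilon)\phi + \epsilon \psi$ for some
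        $\epsilon > 0$ and some $\phi \in C(X)$ with $\phi \leq \psi$.
\end{itemize}
Reducing $\epsilon$ preserves $A_5$, so we take $\epsilon < 1$. We write
$[u,v]$ for the set of $w \in C(X)$ with $u \leq w \leq v$, and set
$\iI := [\phi, \psi]$.

\subsubsection{Fixed Points}

The next result is Theorem~A.1 of KNSZ, with explicit constants.

\begin{theorem}\label{t:fp}
    Under $A_1$--$A_5$, the operator $T$ has exactly one fixed point $w^*$ in
    $\iI$, and
    \begin{equation}\label{eq:rate}
        \| T^n w - w^* \| \leq (1-\epsilon)^n \| \psi - \phi \|
        \qquad (w \in \iI, \; n \geq 0).
    \end{equation}
    The correspondence $x \mapsto \argmin_{a \in G(x)} L(x,a,w^*)$ has
    nonempty values and is upper hemicontinuous.
\end{theorem}

KNSZ also give abstract conditions for the shape of $w^*$ (their Theorem~A.2).
We neither use nor reprove that result, since the shape claims in
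Theorem~\ref{t:main} are obtained directly.

\subsubsection{Optimality}

For a selection $\pi$ from $G$, let $(T_\pi w)(x) := L(x, \pi(x), w)$. A
\emph{policy} is a sequence $\mu = (\pi_0, \pi_1, \ldots)$ of selections, and
its loss is
\begin{equation*}
    w_\mu := \limsup_{n \to \infty} T_{\pi_0} \cdots T_{\pi_n} \phi .
\end{equation*}
The policy is \emph{optimal} if $w_\mu$ equals $\bar w := \inf_\nu w_\nu$.
Limits and infima are pointwise, and $\pi$ also denotes the stationary policy
$(\pi, \pi, \ldots)$.

\begin{theorem}\label{t:opt}
    Let $A_1$--$A_5$ hold, and let the monotonicity in $A_2$ extend to
    $\{ w \in \RR^X : w \geq \phi \}$. Then $\bar w = w^*$. A stationary
    policy $\pi$ is optimal exactly when $T_\pi w^* = T w^*$, and at least one
    such policy exists.
\end{theorem}

This is the conclusion of Theorem~A.3 of KNSZ. We state the extended
monotonicity explicitly because $T_\pi \phi$ can be discontinuous; their proof
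also applies $A_2$ to such functions. Their two additional hypotheses,
continuity along increasing sequences and a Blackwell-type bound, are not
needed.

\subsection{Proofs for the General Framework}

We use Berge's maximum theorem \citep[Theorem~17.31]{ab}: for $G$ as above and
$f$ continuous on $F_G$, the minimum of $f(x, \cdot)$ over $G(x)$ is attained
and is continuous in $x$, and the set of minimizers is upper hemicontinuous in
$x$.

\begin{proof}[Proof of Theorem~\ref{t:fp}]
    By $A_1$ and Berge's theorem, $T$ maps $C(X)$ into itself. It is monotone
    and concave, being an infimum of such maps. So is every $T^n$, because
    compositions of monotone concave maps are monotone and concave. Put
    $\phi_n := T^n \phi$ and $\psi_n := T^n \psi$, so that
    $\phi_n \leq \psi_n$. Applying $T^n$ to $A_4$ and $A_5$ gives
    \begin{equation}\label{eq:two}
        \psi_{n+1} \leq \psi_n
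        \quad \text{and} \quad
        \phi_{n+1} \geq (1-\epsilon) \phi_n + \epsilon \psi_n .
    \end{equation}
    Subtracting,
    \begin{equation}\label{eq:gap}
        \psi_{n+1} - \phi_{n+1} \leq (1-\epsilon)(\psi_n - \phi_n).
    \end{equation}
    The nonempty closed sets $\iI_n := [\phi_n, \psi_n]$ are nested by
    \eqref{eq:two}, and their diameters are at most
    $(1-\epsilon)^n \|\psi - \phi\|$ by \eqref{eq:gap}. As $C(X)$ is complete,
    they have exactly one common point $w^*$. Since
    $T \iI_n \subset \iI_{n+1}$, the point $Tw^*$ is also common to them, so
    $Tw^* = w^*$. For $w \in \iI$, both $T^n w$ and $w^*$ lie in $\iI_n$. This
    gives \eqref{eq:rate} and hence uniqueness. Berge's theorem, applied to
    $L(\cdot, \cdot, w^*)$, gives the last claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:opt}]
    Since $T_\pi w \geq Tw$ for all $\pi$ and $w$, monotonicity and induction
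    give $T_{\pi_0} \cdots T_{\pi_{n-1}} \phi \geq \phi_n$. Hence
    $w_\mu \geq w^*$ for every $\mu$. By Theorem~\ref{t:fp}, some $\pi$
    satisfies $T_\pi w^* = Tw^* = w^*$. Any such $\pi$ has
    $T_\pi^n \phi \leq T_\pi^n w^* = w^*$, so it is optimal and
    $\bar w = w^*$.

    Conversely, let $\pi$ be optimal. As $T_\pi \phi \geq \phi$, the sequence
    $T_\pi^n \phi$ increases to $w^*$, and so
    $T_\pi \phi_n \leq T_\pi^{n+1} \phi \leq w^*$. Put
    $\delta_n := (1-\epsilon)^n/\epsilon$. From \eqref{eq:gap} and
    $w^* - \phi \geq \phi_1 - \phi \geq \epsilon(\psi - \phi)$ we get
    $w^* - \phi_n \leq \delta_n (w^* - \phi)$, that is,
    $\phi_n \geq (1-\delta_n) w^* + \delta_n \phi$. Once $\delta_n < 1$,
    conditions $A_2$ and $A_3$ yield
    \begin{equation*}
        w^* \geq T_\pi \phi_n
        \geq (1-\delta_n) T_\pi w^* + \delta_n T_\pi \phi .
    \end{equation*}
    Letting $n \to \infty$ gives $w^* \geq T_\pi w^* \geq Tw^* = w^*$.
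\end{proof}

\subsection{Proofs for Section~\ref{s:model}}\label{ss:main}

\begin{proof}[Proof of Theorem~\ref{t:main}]
    \textbf{Step 1: the shadow price.} For $q \in [m, M]$ and $t \geq 0$,
    define $\alpha_t(q) \in X$ by
    \begin{equation}\label{eq:alpha}
        \ell'(\alpha_t(q)) = \max\{ \beta^{-t} q, \; m \}.
    \end{equation}
    Each $\alpha_t$ is continuous and nondecreasing, $\alpha_0$ is strictly
    increasing, and $\alpha_t(q) = 0$ if and only if $\beta^t m \geq q$. Since
    $m > 0$, all but finitely many $\alpha_t$ vanish identically. Thus
    $S := \sum_t \alpha_t$ is continuous and strictly increasing, with
    $S(m) = 0$ and $S(M) \geq \alpha_0(M) = \hat x$. Its inverse restricts to
    a continuous, strictly increasing function $Q \colon X \to [m, M]$.

    Fix $x \in X$ and put $q := Q(x)$ and $a_t := \alpha_t(q)$. Then $\{a_t\}$
    is a plan for $x$ with finite loss. The strictly convex function
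    $b \mapsto \beta^t \ell(b) - qb$ has derivative
    $\max\{0, \beta^t m - q\}$ at $a_t$. This is nonnegative, and is zero
    unless $a_t = 0$. Hence $a_t$ is its unique minimizer on $X$, that is,
    \begin{equation}\label{eq:key}
        \beta^t \ell(b) \geq \beta^t \ell(a_t) + q (b - a_t)
        \quad \text{for } b \in X,
        \text{ with equality only if } b = a_t .
    \end{equation}

    \textbf{Step 2: optimality and shape.} Summing \eqref{eq:key} along any
    plan $\{b_t\}$ for any $y \in X$ gives
    \begin{equation*}
        \sum_t \beta^t \ell(b_t)
        \geq \sum_t \beta^t \ell(a_t) + Q(x)(y - x),
    \end{equation*}
    with equality only if the two plans coincide. The case $y = x$ shows that
    $\{a_t\}$ is the unique optimal plan for $x$. The general case then gives
    $W(y) - W(x) \geq Q(x)(y-x)$. Exchanging $x$ and $y$, we obtain
    \begin{equation*}
        Q(x) \leq \frac{W(y) - W(x)}{y - x} \leq Q(y) \qquad (x < y).
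    \end{equation*}
    As $Q$ is continuous, $W' = Q$. As $Q$ is also strictly increasing with
    $Q(0) = m$, part~(2) follows. Moreover $W \in \iI$, since $W(0) = 0$,
    $W' \geq m$, and $(x, 0, 0, \ldots)$ is a plan for $x$.

    \textbf{Step 3: the Bellman equation.} A plan for $x$ consists of an
    action $a \in [0,x]$ followed by a plan for $x - a$. The least loss among
    plans that start with $a$ is therefore $\ell(a) + \beta W(x-a)$, and it is
    attained by Step~2. Hence $TW = W$, and the minimizing actions are exactly
    those that start an optimal plan. So $\pi^*(x) = a_0$ is the only one, and
    $\ell'(a_0) = q = W'(x)$. This is part~(3). The tail $\{a_{t+1}\}$ must be
    the optimal plan for $x - a_0$, so by induction $\pi^*$ generates the
    whole plan. Since \eqref{eq:alpha} implies \eqref{eq:EU}, part~(4)
    follows.

    \textbf{Step 4: convergence and uniqueness.} Let $w \in \iI$. Substituting
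    the definition of $T$ into itself gives
    \begin{equation}\label{eq:unroll}
        (T^n w)(x) = \inf \left\{
            \sum_{t<n} \beta^t \ell(b_t) + \beta^n w(r)
            \; : \; b_t, r \geq 0, \;\; \sum_{t<n} b_t + r = x \right\}.
    \end{equation}
    Suppose that $\beta^n m \geq q$. Then $a_t = 0$ for $t \geq n$, so the
    choice $b_t = a_t$, $r = 0$ is feasible. It costs $W(x)$, because
    $w(0) = 0$. For any feasible choice, summing \eqref{eq:key} over $t < n$
    and using $w(r) \geq mr$ gives
    \begin{equation*}
        \sum_{t<n} \beta^t \ell(b_t) + \beta^n w(r)
        \geq W(x) - qr + \beta^n m r \geq W(x).
    \end{equation*}
    Thus $(T^n w)(x) = W(x)$. Since $q \leq M$ for every $x$, we have
    $T^n w = W$ once $\beta^n m \geq M$. In particular, a fixed point
    $w \in \iI$ satisfies $w = T^n w = W$. This proves part~(1).
\end{proof}

The next two proofs keep the notation of Step~1.

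\begin{proof}[Proof of Proposition~\ref{p:count}]
    We have $a_t > 0$ exactly when $\beta^t m < q = W'(x)$. This gives the
    formula for $N(x)$, and Step~4 covers every $n \geq N(x)$.

    Now let $n < N(x)$, so that $a_n > 0$. In \eqref{eq:unroll} take
    $w = \phi$, $b_t = a_t$ and $r = \sum_{t \geq n} a_t$. Since
    $\ell(a) > ma$ for $a > 0$, we have
    $\beta^n m r < \sum_{t \geq n} \beta^t \ell(a_t)$, and hence
    $(T^n \phi)(x) < W(x)$. Also, for $t < n$ we have
    $\ell'(a_t) \geq \beta^{-t} q > \beta m$, so $a_t > \eta$. Thus $n < N(x)$
    implies $x > n\eta$, which is the stated bound.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:zero}]
    With $m = 0$, definition \eqref{eq:alpha} reads
    $\alpha_t(q) = (\ell')^{-1}(\beta^{-t} q)$. The plans for $\hat x$ that
    obey \eqref{eq:EU} are exactly the sequences $\{\alpha_t(q)\}$ with
    $q \in (0, M]$ and $S(q) = \hat x$. They are positive and strictly
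    decreasing.

    If \eqref{eq:sum} holds, then $\sum_t \alpha_t$ converges uniformly,
    because $\alpha_t(q) \leq \alpha_t(M)$. So $S$ is continuous. Also, by
    convexity,
    \begin{equation}\label{eq:cheap}
        \beta^t \ell(b) \leq \beta^t \ell'(b) \, b \leq qb
        \qquad (0 \leq b \leq \alpha_t(q)),
    \end{equation}
    so the plans of Step~1 have finite loss. Steps~1--3 used $m > 0$ only for
    these two facts, and they now give all the claims.

    If \eqref{eq:sum} fails, then $S(q) = \infty$ for every $q \in (0,M]$,
    since $\alpha_t(q) \geq \alpha_{t+k}(M)$ when $\beta^{-k} M \leq q$. Hence
    no plan for $\hat x$ obeys \eqref{eq:EU}. Nor is any optimal. Indeed,
    truncating $\{\alpha_t(q)\}$ gives a plan for $\hat x$ with
    $b_t \leq \alpha_t(q)$, whose loss is at most $q \hat x$ by
    \eqref{eq:cheap}. Letting $q \to 0$ shows that $W(\hat x) = 0$, whereas
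    every plan for $\hat x$ has positive loss.
\end{proof}

\subsection{Proofs for Sections~\ref{s:chains} and~\ref{s:networks}}

\begin{proof}[Proof of Proposition~\ref{p:chain}]
    Clearly $W \geq 0$ and $W(0) = 0$. By Theorem~\ref{t:main} or
    Proposition~\ref{p:zero}, we have $W = TW$, which gives \eqref{eq:eq}. The
    optimal plan satisfies $v_i = \pi^*(s_i)$, which gives equality at each
    $(s_i, s_{i+1})$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:net}]
    Choose $\bar k \in \NN$ with $g(k) > c(1)$ for all $k > \bar k$. When
    $p \in \iI$, any such $k$ does worse than $(t,k) = (0,1)$, which costs
    $c(s)$. We may therefore take $G(s) = [0,s] \times \{1, \ldots, \bar k\}$
    and let $L(s, (t,k), p)$ be the expression in braces in \eqref{eq:net}.
    It is monotone and affine in $p$, and continuous on $F_G$ when $p$ is
    continuous, so $A_1$--$A_3$ hold. The choice $(0,1)$ gives $A_4$.

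    For $A_5$, put $h := \psi - \phi$ and $\epsilon := \min\{1/2, \tau m/M\}$.
    As $h \geq 0$ and $h' \leq M$,
    \begin{equation*}
        L(s, (t,k), \phi) - \phi(s)
        = h(s-t) + g(k) + \tau m t
        \geq \epsilon \, [ h(s-t) + Mt ]
        \geq \epsilon h(s).
    \end{equation*}
    Theorem~\ref{t:fp} now gives a unique solution $p \in \iI$. Membership in
    $\iI$ forces $p(0) = 0$. By \eqref{eq:net}, no choice is strictly
    profitable and every minimizer breaks even.
\end{proof}

\end{document}
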